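# A DIRECT PROOF OF THE PARETO APPROXIMATE SUBDIFFERENTIAL COMPOSITION RULE FOR CONE-CONVEX SET-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the formula of Echchaabaoui and Laghdir for the weak and proper Pareto approximate subdifferentials of $F+H\circ G$. Here $F$, $G$, and $H$ are cone-convex set-valued mappings, $H$ is nondecreasing and regularly subdifferentiable, and a qualification condition of Moreau–Rockafellar or Attouch–Brezis type holds. One algebraic separation produces both the scalarizing functional and a linear multiplier, and the continuity of the multiplier is checked afterwards. No sum rule, scalarization theorem, or duality theorem is used.

**Keywords.** Automatic continuity; Composition rule; Cone-convex set-valued mappings; Pareto approximate subdifferential; Separation.

**2020 Mathematics Subject Classification.** 90C25, 90C29, 90C46.

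## 1. INTRODUCTION

Optimality conditions for set-valued optimization problems are commonly derived from subdifferential calculus. Composition rules are particularly useful, since a cone constraint can be written as a composition with an indicator mapping. For scalar convex functions, such rules are classical (see [9, 18], and [17] for a recent finite-dimensional treatment). For single-valued vector mappings, Pareto versions under a regular subdifferentiability assumption go back to El Maghri and Laghdir [7], and approximate versions to El Maghri [6]; see also [8]. Set-valued rules were developed in [4, 11, 15]. Recently, Echchaabaoui and Laghdir [5, Theorem 3.1] obtained an exact formula for the weak and proper approximate subdifferentials of $F+H\circ G$, where the mappings are cone-convex, $H$ is nondecreasing and regularly subdifferentiable, and one of two qualification conditions holds.

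Their proof, the only one known to us, rewrites the composition as a sum of two auxiliary mappings on a product space. Two lemmas, one of them taken from [11], transfer the subdifferentials and the hypotheses to that space. The main work is then done by the sum rule of [4], which is itself a set-valued vector version of the Moreau–Rockafellar and Attouch–Brezis [1] theorems. One could instead scalarize and quote a scalar composition formula, but this would again leave the main work to a convex duality theorem.

The purpose of this paper is to prove the theorem directly from the Hahn–Banach and Baire theorems. The simplification comes from postponing the continuity of the multiplier. Both qualification conditions make a certain set absorbing in a subspace, and this is enough for one algebraic separation to give the scalarizing functional and a linear multiplier together. It then remains to bound a *linear* functional on a neighborhood of the origin, which is immediate under the first condition and takes a few lines under the second. There are no auxiliary mappings, conjugates, or value functions, and the weak and proper cases are covered by the same argument.

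The ingredients are classical. Separation in the product of the constraint and objective spaces is the usual method for set-valued multiplier rules [2, 13], and separation without topology is applied to convex calculus in [3]. Lemma 3.2 is a special case of the Robinson–Ursescu theorem [12, 16], and we prove it by Banach's open mapping argument. For a related use of the Hahn–Banach and Baire theorems in scalar duality, see [14]. The choice of the scalar tolerance in the last step is standard in $\varepsilon$-subdifferential calculus [9]. Our contribution is the way these ingredients are combined.

Section 2 fixes the notation and definitions. Section 3 contains the proof of the composition rule. Section 4 recovers the multiplier rule of [5] for constrained set-valued optimization problems (SVOPs).

## 2. PRELIMINARIES

Let $X$, $Y$, and $Z$ be real Hausdorff topological vector spaces, and let $L(X,Y)$ be the space of continuous linear operators from $X$ to $Y$. The spaces $Y$ and $Z$ are ordered by pointed closed convex cones $Y_+$ and $Z_+$. The symbol $\sigma$ stands for $w$ (weak) or $p$ (proper). We assume that $Y_+\neq\{0\}$ and, when $\sigma=w$, that $\operatorname{int}Y_+\neq\emptyset$; see Remark 3.2 for these conventions. Let $Y_+^*$ be the set of $y^*\in Y^*$ that are nonnegative on $Y_+$, and put

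$$Y_+^{*w}:=Y_+^*\setminus\{0\},\qquad Y_+^{*p}:=\{y^*\in Y^*:\ \langle y^*,y\rangle>0\ \ \forall y\in Y_+\setminus\{0\}\},$$

$$D^w:=Y\setminus(-\operatorname{int}Y_+),\qquad D^p:=Y\setminus(-Y_+\setminus\{0\}).$$

For $\varepsilon\in Y$, let $Y_+^\varepsilon:=\{0\}$ if $\varepsilon=0$, and $Y_+^\varepsilon:=Y_+$ otherwise. This is the set defined in [5, Theorem 2.2] and written $\varepsilon Y_+$ in [5, Theorem 3.1].

For $\Phi:X\rightrightarrows Y$, the domain, graph, and image are denoted by $\operatorname{dom}\Phi$, $\operatorname{gr}\Phi$, and $\operatorname{Im}\Phi$, and $\operatorname{epi}\Phi:=\{(x,y):y\in\Phi(x)+Y_+\}$. We write $\Phi(S):=\bigcup_{x\in S}\Phi(x)$ and $(H\circ G)(x):=H(G(x))$.

**Definition 2.1.** A mapping $\Phi:X\rightrightarrows Y$ is called

(i) *$Y_+$-convex* (resp., *epi-closed*) if $\operatorname{epi}\Phi$ is convex (resp., closed);

(ii) *star epi-closed* if $\operatorname{epi}(y^*\circ\Phi)$ is closed in $X\times\mathbb R$ for each $y^*\in Y_+^*$;

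(iii) *connected* at $x_0$ if some continuous $h:X\to Y$ satisfies $h(x)\in\Phi(x)$ for all $x$ near $x_0$.

A mapping $H:Z\rightrightarrows Y$ is *nondecreasing* on a subset of $Z$ if $H(z)\subseteq H(z')+Y_+$ for all points $z'\leq_{Z_+}z$ of that subset.

Let $\mathscr C(Y_+)$ be the family of convex cones $\hat Y_+\neq Y$ with $Y_+\setminus\{0\}\subseteq\operatorname{int}\hat Y_+$.

**Definition 2.2.** [4, 5] Let $(\bar x,\bar y)\in\operatorname{gr}\Phi$, $\varepsilon\in Y$, and $T\in L(X,Y)$, and put
$$E_T:=\{\varepsilon+y-\bar y-T(x-\bar x):(x,y)\in\operatorname{gr}\Phi\}.$$
Then

- $T\in\partial^s_\varepsilon\Phi(\bar x,\bar y)$ if $E_T\subseteq Y_+$;
- $T\in\partial^w_\varepsilon\Phi(\bar x,\bar y)$ if $E_T$ misses $-\operatorname{int}Y_+$;
- $T\in\partial^p_\varepsilon\Phi(\bar x,\bar y)$ if $E_T$ misses $-\hat Y_+\setminus\hat Y_+$ for some $\hat Y_+\in\mathscr C(Y_+)$.

For $Y=\mathbb R$ and $Y_+=\mathbb R_+$, the three sets coincide and are denoted by $\partial_\varepsilon\Phi(\bar x,\bar y)$.

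To treat both values of $\sigma$ together, set
$$\mathscr Q^w:=\{\operatorname{int}Y_+\},\qquad \mathscr Q^p:=\{\operatorname{int}\hat Y_+:\hat Y_+\in\mathscr C(Y_+)\}.$$
Each $Q\in\mathscr Q^\sigma$ is nonempty, open, convex, and stable under multiplication by positive numbers. Moreover, $0\notin Q$ and $Q+Y_+\subseteq Q$. We have
$$T\in\partial^\sigma_\varepsilon\Phi(\bar x,\bar y)\iff E_T\cap(-Q)=\emptyset\ \text{ for some }Q\in\mathscr Q^\sigma.\tag{2.1}$$
For $\sigma=p$, this holds because $-\operatorname{int}\hat Y_+\subseteq-\hat Y_+\setminus\hat Y_+$, with equality for the cone $Q\cup\{0\}\in\mathscr C(Y_+)$. Finally, $Q=\operatorname{int}Y_+$ or $Q\supseteq Y_+\setminus\{0\}$, so that
$$(Y\setminus -Q)+Y_+\subseteq Y\setminus -Q\subseteq D^\sigma,\tag{2.2}$$
and every $y^*\in Y^*$ that is positive on $Q$ belongs to $Y_+^{*\sigma}$.

**Definition 2.3.** [4, 5] Let $\eta\geq0$. A mapping $H:Z\rightrightarrows Y$ is *$\sigma$-regular $\eta$-subdifferentiable* at $(\bar z,\bar y)\in\operatorname{gr}H$ if, for every $y^*\in Y_+^{*\sigma}$,
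$$\partial_\eta(y^*\circ H)(\bar z,\langle y^*,\bar y\rangle)=\{y^*\circ A:\ A\in\partial^s_{\varepsilon}H(\bar z,\bar y),\ \varepsilon\in\eta Y_+,\ \langle y^*,\varepsilon\rangle=\eta\}.$$
The inclusion $\supseteq$ always holds.

We use the Baire category theorem, the Hahn–Banach extension theorem in normed spaces, and the following algebraic form of the Hahn–Banach theorem. We also use the elementary fact that a linear functional bounded below on a nonempty open set is continuous.

**Theorem 2.1.** [10, Chapter 3] *Let $P$ be a nonempty convex subset of a real vector space with $0\notin P$. Suppose that $P$ is algebraically open, that is, for every $a\in P$ and every vector $d$, one has $a+td\in P$ for all small $t>0$. Then some linear functional is positive on $P$.*

## 3. COMPOSITION

The first lemma produces the multiplier, and the second gives its continuity in Banach spaces.

**Lemma 3.1.** *Let $W$ be a real vector space, $Q\in\mathscr Q^\sigma$, and $M\subseteq W\times Y$ a convex set that misses $\{0\}\times(-Q)$. Suppose that the projection $M_W$ of $M$ on $W$ satisfies $\mathbb R_+M_W=W$. Then there exist a linear functional $\ell$ on $W$ and $y^*\in Y^*$, positive on $Q$, such that*
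$$\ell(u)+\langle y^*,y\rangle\geq0,\qquad\forall(u,y)\in M.$$

*Proof.* Consider the convex cone $N:=\mathbb R_+M$ and the convex set $P:=N+(\{0\}\times Q)$. Since $M$ misses $\{0\}\times(-Q)$ and $0\notin Q$, we have $0\notin P$.

Given $(u,y)\in W\times Y$, choose $y'$ with $(u,y')\in N$. For $n\in N$, $q\in Q$, and small $t>0$,
$$n+(0,q)+t(u,y)=\big[n+t(u,y')\big]+\big(0,\,q+t(y-y')\big)\in P.$$
Thus $P$ is algebraically open, and Theorem 2.1 gives a linear functional $(u,y)\mapsto\ell(u)+y^*(y)$ that is positive on $P$. In particular, $y^*$ is positive on the open set $Q$, so it is continuous. For $(u,y)\in M$ and $q\in Q$, let $t\downarrow0$ in $\ell(u)+\langle y^*,y+tq\rangle>0$. □

**Lemma 3.2.** *Let $E$ and $Z$ be Banach spaces, $T\in L(E,Z)$, and $K\subseteq E$ a closed convex set containing $0$. If $W:=\mathbb R_+T(K)$ is a closed subspace of $Z$, then $V:=\{Tk:k\in K,\ \|k\|\leq1\}$ is a neighborhood of $0$ in $W$.*

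*Proof.* Put $K_1:=\{k\in K:\|k\|\leq1\}$. The set $V$ is convex and absorbing in $W$, since $tk\in K_1$ for $k\in K$ and small $t\geq0$. By Baire's theorem, the symmetric convex set $\overline V\cap(-\overline V)$ has nonempty interior in $W$, and hence contains a ball $U$ of $W$ centered at $0$.

Given $u_0\in U$, use $U\subseteq\overline V$ to choose successively $k_n\in K_1$ with $u_n:=2(u_{n-1}-Tk_n)\in U$. Then
$$\tfrac12u_0=T\Big(\sum_{j=1}^n2^{-j}k_j\Big)+2^{-n-1}u_n.$$
The sums lie in the closed set $K_1$ and converge in $E$. Therefore $\frac12U\subseteq V$. □

For $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$, and $H:Z\rightrightarrows Y$, put
$$\Delta:=G(\operatorname{dom}F\cap\operatorname{dom}G)-\operatorname{dom}H,$$
and consider the following qualification conditions.

**(MR)** $H$ is connected at some point $b\in G(a)$, where $a\in\operatorname{dom}F\cap\operatorname{dom}G$.

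**(AB)** $X$ and $Z$ are Banach spaces, $F$ and $H$ are star epi-closed, $G$ is epi-closed, and some closed subspace $W$ of $Z$ satisfies
$$\Delta\subseteq W\subseteq\mathbb R_+(\Delta+Z_+).\tag{3.1}$$

**Remark 3.1.** Condition $(\mathrm{MR})_2$ of [5] implies (MR). Condition $(\mathrm{AB})_2$ of [5] asks that $\mathbb R_+\Delta$ be a closed subspace (of $Z$, although $X$ is printed there), while [5, Lemma 3.1(iv)] works with $\mathbb R_+(\Delta+Z_+)$. Either choice of $W$ satisfies (3.1). Thus the next theorem contains [5, Theorem 3.1] under both readings.

**Theorem 3.1.** *Let $\bar y_1\in F(\bar x)$, $\bar z\in G(\bar x)$, $\bar y_2\in H(\bar z)$, $\sigma\in\{w,p\}$, and $\varepsilon\in D^\sigma$. Then*
$$\partial^\sigma_\varepsilon(F+H\circ G)(\bar x,\bar y_1+\bar y_2)\supseteq\bigcup_{\substack{\varepsilon_1\in D^\sigma,\ \varepsilon_2\in Y_+^\varepsilon\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\ \bigcup_{A\in\partial^s_{\varepsilon_2}H(\bar z,\bar y_2)}\partial^\sigma_{\varepsilon_1}(F+A\circ G)(\bar x,\bar y_1+A\bar z).$$
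*Assume further that $F$ and $H$ are $Y_+$-convex, that $G$ is $Z_+$-convex, and that $H$ is nondecreasing on $\operatorname{Im}G+Z_+$ and $\sigma$-regular $\eta$-subdifferentiable at $(\bar z,\bar y_2)$ for all $\eta\geq0$. If* (MR) *or* (AB) *holds, then the inclusion is an equality.*

*Proof.* Fix $B\in L(X,Y)$, and replace $F$, $G$, and $H$ by
$$F(\bar x+\cdot)-\bar y_1-B(\cdot),\qquad G(\bar x+\cdot)-\bar z,\qquad H(\bar z+\cdot)-\bar y_2.$$
This preserves all the hypotheses, so we may suppose that $B$, $\bar x$, $\bar z$, $\bar y_1$, and $\bar y_2$ are zero. Put $\Gamma:=\bigcup_{x\in X}F(x)\times G(x)$. By (2.1), the operator $0$ belongs to the left-hand side if and only if, for some $Q\in\mathscr Q^\sigma$,
$$\varepsilon+y_1+y_2\notin-Q,\qquad\forall(y_1,z)\in\Gamma,\ \forall y_2\in H(z).\tag{3.2}$$
It belongs to $\partial^\sigma_{\varepsilon_1}(F+A\circ G)(0,0)$ if and only if, for some $Q\in\mathscr Q^\sigma$,
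$$\varepsilon_1+y_1+Az\notin-Q,\qquad\forall(y_1,z)\in\Gamma.\tag{3.3}$$

If $A\in\partial^s_{\varepsilon_2}H(0,0)$, then $\varepsilon_2+y_2-Az\in Y_+$ for $y_2\in H(z)$. Adding this vector to (3.3) and using (2.2) gives (3.2). This proves the inclusion.

Conversely, assume (3.2) and the additional hypotheses. Under (MR), the set $\Delta$ is a neighborhood of $0$, so (3.1) holds with $W:=Z$. Hence, under either condition, we have a subspace $W$ satisfying (3.1).

*Step 1: a linear multiplier.* Let $M\subseteq W\times Y$ be the convex set of all pairs $(z-v,\ \varepsilon+y_1+y_2)$ such that, for some $x$,
$$(x,y_1)\in\operatorname{epi}F,\quad(x,z)\in\operatorname{epi}G,\quad(v,y_2)\in\operatorname{epi}H,\quad z-v\in W.\tag{3.4}$$
Its projection on $W$ is $M_W=(\Delta+Z_+)\cap W$, so $\mathbb R_+M_W=W$ by (3.1).

If $z=v$ in (3.4), choose $z'\in G(x)$ with $z'\leq_{Z_+}z$. Monotonicity gives $y_2\in H(z')+Y_+$, and then $\varepsilon+y_1+y_2\notin-Q$ by (3.2) and (2.2). Thus $M$ misses $\{0\}\times(-Q)$.

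Lemma 3.1 now yields a linear functional $\ell$ on $W$ and $y^*\in Y_+^{*\sigma}$, positive on $Q$, such that
$$\ell(z-v)+\langle y^*,\varepsilon+y_1+y_2\rangle\geq0\quad\text{whenever (3.4) holds.}\tag{3.5}$$

*Step 2: continuity of the multiplier.* Under (MR), fix $c\in F(a)$ and a continuous selection $h$ of $H$ near $b$. By (3.5),
$$\ell(u)\geq-\langle y^*,\varepsilon+c+h(b-u)\rangle$$
for $u$ near $0$. Hence $\ell$ is bounded below near $0$, and $z^*:=\ell$ belongs to $Z^*$.

Under (AB), give $E:=X\times Z\times Z\times\mathbb R\times\mathbb R$ the maximum norm, and let $K$ be the set of all $(x,z,v,r,s)\in E$ such that
$$(x,r)\in\operatorname{epi}(y^*\circ F),\quad(x,z)\in\operatorname{epi}G,\quad(v,s)\in\operatorname{epi}(y^*\circ H),\quad z-v\in W.$$
This set is closed and convex, contains $0$, and is mapped onto $M_W$ by $T(x,z,v,r,s):=z-v$. By (3.5), we have $\ell(z-v)\geq-\langle y^*,\varepsilon\rangle-r-s$ on $K$. Lemma 3.2 then shows that $\ell\geq-\langle y^*,\varepsilon\rangle-2$ on a neighborhood of $0$ in $W$. Hence $\ell$ is continuous on $W$ and extends to some $z^*\in Z^*$.

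*Step 3: the operator $A$.* Since $\Delta\subseteq W$, inequality (3.5) gives
$$\eta:=\sup_{(v,y_2)\in\operatorname{gr}H}\big[\langle z^*,v\rangle-\langle y^*,y_2\rangle\big]\leq\langle y^*,\varepsilon+y_1\rangle+\langle z^*,z\rangle,\qquad\forall(y_1,z)\in\Gamma.\tag{3.6}$$
Both $\operatorname{gr}H$ and $\Gamma$ contain the origin, so $0\leq\eta\leq\langle y^*,\varepsilon\rangle$. By the definition of $\eta$, we have $z^*\in\partial_\eta(y^*\circ H)(0,0)$. Regularity provides $\varepsilon_2\in\eta Y_+$ and $A\in\partial^s_{\varepsilon_2}H(0,0)$ with
$$y^*\circ A=z^*,\qquad\langle y^*,\varepsilon_2\rangle=\eta.$$
If $\varepsilon=0$, then $\eta=0$ and $\varepsilon_2=0$. Thus $\varepsilon_2\in Y_+^\varepsilon$ in all cases.

With $\varepsilon_1:=\varepsilon-\varepsilon_2$, inequality (3.6) becomes
$$\langle y^*,\varepsilon_1+y_1+Az\rangle\geq0,\qquad\forall(y_1,z)\in\Gamma.$$
Since $y^*$ is positive on $Q$, this implies (3.3). Finally, (3.3) at $(y_1,z)=(0,0)$ and (2.2) give $\varepsilon_1\in D^\sigma$. □

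The choice $F\equiv\{0\}$ gives the chain rule of [5, Corollary 3.1].

**Corollary 3.1.** *Let $\bar z\in G(\bar x)$, $\bar y\in H(\bar z)$, and $\varepsilon\in D^\sigma$. Suppose that the hypotheses for equality in Theorem 3.1 hold with $F\equiv\{0\}$ and $\bar y_2=\bar y$. Then*
$$\partial^\sigma_\varepsilon(H\circ G)(\bar x,\bar y)=\bigcup_{\substack{\varepsilon_1\in D^\sigma,\ \varepsilon_2\in Y_+^\varepsilon\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\ \bigcup_{A\in\partial^s_{\varepsilon_2}H(\bar z,\bar y)}\partial^\sigma_{\varepsilon_1}(A\circ G)(\bar x,A\bar z).$$

**Remark 3.2.** The two conventions on $Y_+$ in Section 2 are implicit in [5]. If $\sigma=p$ and $Y_+=\{0\}$, the inclusion is trivial, and the regularity hypothesis fails for $y^*=0$ and $\eta=1$.

If $\sigma=w$ and $\operatorname{int}Y_+=\emptyset$, the inclusion is again trivial, but equality can fail. Take $X=Z=\mathbb R$, $Z_+=\mathbb R_+$, $Y=\ell^2$ with its usual positive cone, $F\equiv\{0\}$, $G\equiv\{0\}$, $H\equiv Y_+$, and $\varepsilon=0$. Let $\bar y_2$ have positive coordinates. The set $\partial_\eta(y^*\circ H)(0,\langle y^*,\bar y_2\rangle)$ is $\{0\}$ for $\eta\geq\langle y^*,\bar y_2\rangle$ and is empty otherwise, so regularity holds with $A=0$ and a multiple of $\bar y_2$ as tolerance. All the other hypotheses hold as well. However, the left-hand side is $L(X,Y)$ and the right-hand side is empty.

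**Remark 3.3.** Under (MR), the proof uses neither local convexity nor any closedness assumption on the mappings, although [5, Theorem 3.1] assumes both. It also shows that the same cone $Q$ serves on the two sides of the formula.

## 4. APPLICATIONS TO CONSTRAINED SVOPs

Let $C\subseteq X$ be closed and convex, and consider the problem
$$(\mathrm P)\qquad\text{minimize }F(x)\quad\text{over}\quad S:=\{x\in C:\ G(x)\cap(-Z_+)\neq\emptyset\}.$$
For any set $\Omega$, let $R_\Omega$ be the mapping equal to $\{0_Y\}$ on $\Omega$ and to $\emptyset$ elsewhere. A pair $(\bar x,\bar y)\in\operatorname{gr}F$ with $\bar x\in S$ is *$\varepsilon$-$\sigma$-efficient* for (P) when $0\in\partial^\sigma_\varepsilon(F+R_S)(\bar x,\bar y)$.

The following result is [5, Theorem 4.1], with the sign of $\varepsilon_2$ corrected and the relation $\varepsilon_1+\varepsilon_2=\varepsilon$ made explicit.

**Theorem 4.1.** *Let $F$ be $Y_+$-convex and $G$ be $Z_+$-convex. Let $\bar x\in C$, $\bar y\in F(\bar x)$, $\bar z\in G(\bar x)\cap(-Z_+)$, and $\varepsilon\in D^\sigma$. Assume one of the following conditions:*

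(a) *$G(C\cap\operatorname{dom}F)$ meets $-\operatorname{int}Z_+$;*

(b) *$X$ and $Z$ are Banach spaces, $F$ is star epi-closed, $G$ is epi-closed, and $\mathbb R_+[G(C\cap\operatorname{dom}F)+Z_+]$ is a closed subspace of $Z$.*

*Then $(\bar x,\bar y)$ is $\varepsilon$-$\sigma$-efficient for* (P) *if and only if there exist $\varepsilon_1\in D^\sigma$, $\varepsilon_2\in Y_+^\varepsilon$, and $A\in L(Z,Y)$ such that $\varepsilon_1+\varepsilon_2=\varepsilon$,*
$$A(Z_+)\subseteq Y_+,\qquad-\varepsilon_2\leq_{Y_+}A\bar z\leq_{Y_+}0,\tag{4.1}$$
*and $0\in\partial^\sigma_{\varepsilon_1}(F+R_C+A\circ G)(\bar x,\bar y+A\bar z)$.*

*Proof.* Put $H:=R_{-Z_+}$, so that $F+R_S=(F+R_C)+H\circ G$. The mapping $H$ is $Y_+$-convex, nondecreasing, star epi-closed, and connected at each point of $-\operatorname{int}Z_+$. The mapping $F+R_C$ is $Y_+$-convex, and it is star epi-closed if $F$ is. Thus (a) gives (MR), and (b) gives (AB).

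To check regularity, let $y^*\in Y_+^{*\sigma}$ and choose $e\in Y_+$ with $\langle y^*,e\rangle=1$. If $z^*\in\partial_\eta(y^*\circ H)(\bar z,0)$, then $A:=\langle z^*,\cdot\rangle e$ belongs to $\partial^s_{\eta e}H(\bar z,0)$ and satisfies $y^*\circ A=z^*$.

Finally, $A\in\partial^s_{\varepsilon_2}H(\bar z,0)$ means that $A(z-\bar z)\leq_{Y_+}\varepsilon_2$ for all $z\in-Z_+$. This clearly follows from (4.1). Conversely, it implies (4.1): take $z=0$, and then take $z=\bar z-nk$ with $k\in Z_+$, divide by $n$, and let $n\to\infty$. The conclusion follows from Theorem 3.1. □
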